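# Local Hankel tests for semialgebraic time-and-space-invariant relaxation systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Donchev, Shali and Sepulchre proved that an exponentially stable linear time-and-space-invariant (LTSI) system is of relaxation type exactly when its Hankel operator is cyclically monotone. This criterion involves all of time and all of space. We localize it for systems with semialgebraic symbols, no positive real pole, and no flat band, that is, no real eigenvalue that persists on an open set of spatial frequencies. It is then enough to check cyclic monotonicity on an arbitrarily short initial time interval and an arbitrarily thin slab of generic orientation. An arbitrarily small ball suffices under a boundedness condition on the dispersion relation, which always holds in one dimension and for isotropic dynamics. Conversely, for rational dynamics, a nonpositive flat band defeats each of these tests for suitable input and output operators. We also prove that every LTSI relaxation system with continuous symbols has a realization that is internally of relaxation type, with continuous symbols and the same number of states.

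## I. Introduction

Relaxation systems are the linear systems with completely monotone impulse responses. Willems [1], [2] showed that, in finite dimensions, they admit symmetric realizations whose stored energy can be read from input-output data. Chaffey, van Waarde and Sepulchre [3] characterized the stable ones by cyclic monotonicity of the Hankel operator. Donchev, Shali and Sepulchre [4, Theorem 6] extended this characterization to exponentially stable LTSI systems.

The theorem of [4] has three limitations. Its stability assumption excludes the diffusion equation. The memory functional that it produces is identified with a storage only under the extra assumption of *internal* relaxation. Finally, its converse direction isolates individual spatial frequencies, and so uses inputs and measurements spread over the whole space.

The temporal side of the problem is well understood. Positive Hankel kernels on an interval were described by Widder [5], see also [6], and unbounded positive Hankel operators are treated in [7], [8]. Other recent work on relaxation concerns nonlinear systems [9], [10]. The spatial side resembles the extension problem for locally positive definite functions [11], [12]. There one asks whether *some* positive extension exists, whereas here we need the *given* kernel to be globally positive. This fails in general, and we are not aware of an earlier spatially local criterion for relaxation.

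Our main result, Theorem 3, is such a criterion. Consider a system with semialgebraic symbols and no flat band, whose dispersion relation has bounded level sets. It is of relaxation type if and only if it has no positive pole and its Hankel operator is cyclically monotone on one window $(0,T)\times\Omega$, however small. Neither reciprocity nor reality of the poles is assumed. Without the boundedness condition, a thin slab of generic orientation suffices (Theorem 4). For rational dynamics without positive eigenvalues, the absence of flat bands is also necessary if such a test is to work for all input and output operators (Theorem 5).

We remove the first two limitations for the entire class of [4] (Theorems 1 and 2). In particular, Theorem 1 closes the gap between external and internal relaxation left open in Remark 1 and the conclusion of [4].

Section II gives a motivating example and Section III collects the tools. Section IV treats internal relaxation, Section V proves the local criterion, and Section VI examines its limits. Section VII concludes.

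## II. Partial diffusion and relaxation

For $0\le\gamma<2$, consider a resting and a diffusing species on the line:
$$
\partial_t z_1=-z_1+\gamma z_2+u,\qquad \partial_t z_2=\partial_x^2z_2-2z_2+z_1,\qquad y=z_1-2z_2. \tag{1}
$$
At spatial frequency $\omega$, the transfer function is $(\lambda+\omega^2)/P(\lambda,\omega)$, where
$$
P(\lambda,\omega)=(\lambda+1)(\lambda+2+\omega^2)-\gamma .
$$
Both roots of $P$ are negative. Both residues are nonnegative exactly when $-\omega^2$ lies between the roots, that is, when $\omega^2\ge1-\gamma/2$. Thus (1) is not of relaxation type, but the defect is confined to long waves. One would not expect an experiment on a short interval to reveal it.

For $\gamma=0$ this expectation is correct. The impulse response is
$$
\Big(1-\frac{2}{1+\omega^2}\Big)e^{-t}+\frac{2}{1+\omega^2}\,e^{-(2+\omega^2)t}.
$$
The second term is completely monotone. The coefficient of $e^{-t}$ is the symbol of the identity minus convolution with $e^{-|x|}$, and this convolution has norm at most one on $L_2(0,1)$. The Hankel operator is therefore nonnegative on all inputs supported in $0<x<1$.

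For $\gamma>0$ the expectation is wrong. Theorem 3 shows that nonnegativity fails on every window $(0,T)\times\Omega$. This is not a matter of spatial analyticity, since the kernel of (1) contains a Dirac mass at all times. The reason is that the slow pole now varies with $\omega$, so the temporal behaviour can be used to separate spatial frequencies.

## III. Notation and preliminaries

We write $j$ for the imaginary unit and $\partial_i=\partial/\partial\omega_i$. For an operator on a complex Hilbert space, $\mathcal H\ge0$ means self-adjoint and nonnegative. For bounded linear operators this is the same as cyclic monotonicity, see [3, Corollary 1].

### A. LTSI systems

As in [4], an LTSI system $\Sigma$ on $\mathbb R^s$ is given in the Fourier domain by
$$
\dot z_\omega=A_\omega z_\omega+B_\omega u_\omega,\qquad y_\omega=C_\omega z_\omega,\qquad \omega\in\mathbb R^s,
$$
with $n$ states, $m$ inputs and $m$ outputs. The symbols $A,B,C$ are always continuous, $B$ and $C$ are bounded, and $A$ generates a $C_0$-semigroup on $L_2(\mathbb R^s,\mathbb C^n)$. The impulse response $\mathcal G(t)$ has symbol $g_\omega(t)=C_\omega e^{A_\omega t}B_\omega$. A *positive pole* of $\Sigma$ is a pole in $(0,\infty)$ of $C_\omega(\lambda-A_\omega)^{-1}B_\omega$ for some $\omega$.

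The system is *of relaxation type* if $(-1)^k\partial_t^kg_\omega(t)\ge0$ for all $k\geq 0$, $t\ge0$ and $\omega$, cf. [4, Theorem 1]. Equivalently, each $g_\omega$ is a finite sum $\sum_lR_le^{\lambda_lt}$ with $R_l\ge0$ and $\lambda_l\le0$. Each $g_\omega$ then has a minimal realization $(A_0,B_0,B_0^*)$ with $A_0\le0$ [1], [2]. The system is *internally of relaxation type* if $A_\omega\le0$ and $C_\omega=B_\omega^*$ for all $\omega$.

For $0<T<\infty$ and a nonempty open set $\Omega\subset\mathbb R^s$, the *windowed Hankel operator* on $L_2((0,T)\times\Omega,\mathbb C^m)$ is defined by
$$
\langle\mathcal H_{T,\Omega}v,w\rangle=\int_0^T\!\!\int_0^T\langle\mathcal G(t+\tau)v(\tau),w(t)\rangle\,d\tau\,dt .
$$
It is bounded whether or not $\Sigma$ is stable.

### B. Moment problems

We use two classical theorems.

**(W)** (Widder [5].) If $\varphi$ is continuous on $(0,2T)$ and $\varphi(t+\tau)$ is a nonnegative definite kernel on $(0,T)$, then $\varphi(t)=\int_{\mathbb R}e^{\lambda t}d\mu(\lambda)$ for a positive measure $\mu$.

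If $\varphi$ is smooth on $[0,2T)$, Fatou's lemma applied to its even derivatives shows that all moments of $\mu$ are finite. The representation can then be differentiated on $[0,2T)$. Recall also that a complex measure is determined by its Laplace transform on an interval of absolute convergence.

**(S)** (Schmüdgen [13].) Let $p_1,p_2$ be real polynomials such that $K=\{p_1\ge0,\ p_2\ge0\}$ is compact. Let $\ell$ be a linear functional on real polynomials that is nonnegative on $q^2$, $p_1q^2$, $p_2q^2$ and $p_1p_2q^2$ for all $q$. Then $\ell$ is integration against a positive measure on $K$.

The next lemma is also classical.

**Lemma 1.** *Suppose that $\Sigma$ has no positive pole and that*
$$
\sum_{k,l}q_k\bar q_l\;\eta^*C_\omega A_\omega^{k+l}B_\omega\eta\ge0 \tag{2}
$$
*for all $\omega$, all $\eta\in\mathbb C^m$ and all finite sequences $(q_k)$. Then $\Sigma$ is of relaxation type.*

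*Proof.* By Hamburger's theorem, the numbers $\eta^*C_\omega A_\omega^kB_\omega\eta$ are the moments of a positive measure on $\mathbb R$. By the Cayley–Hamilton theorem, $|\det(\lambda-A_\omega)|^2$ integrates to zero, so this measure is carried by the real eigenvalues $\lambda_l$ of $A_\omega$. Hence $\eta^*g_\omega(t)\eta$ is a nonnegative combination of the $e^{\lambda_lt}$. Since $\eta$ is arbitrary, $g_\omega(t)=\sum_lR_le^{\lambda_lt}$ with $R_l\ge0$. If $R_l\ne0$, then $\lambda_l$ is a pole, so $\lambda_l\le0$. ∎

### C. Semialgebraic functions

A complex function is *semialgebraic* if its graph is a finite union of sets described by finitely many real polynomial equations and inequalities. Examples are rational functions and rational powers of $|\omega|$. A statement holds *generically* if it holds outside the zero set of a nonzero polynomial in $\omega$. A *cell* is an open semialgebraic set homeomorphic to $\mathbb R^s$. We use the following facts [14].

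- Continuous semialgebraic functions on $\mathbb R^s$ are polynomially bounded. Semialgebraic functions of one variable are continuous outside a finite set.
- Given finitely many semialgebraic functions and a nonzero polynomial, finitely many disjoint cells cover $\mathbb R^s$ generically such that, on each cell, the polynomial has no zero and the functions are analytic and algebraic over $\mathbb F=\mathbb C(\omega)$.
- If the leading coefficient and discriminant of a polynomial in $\mathbb C[\omega][\lambda]$ have no zero on a cell, its roots are analytic semialgebraic functions there.

We also need a fact about integrals.

**(I)** If $u$ is real, semialgebraic and locally integrable, then $r\mapsto\int_{|\omega-\omega_0|<r}u\,d\omega$ is monotone on each of finitely many intervals covering $(0,\infty)$.

Indeed, this function is a polynomial in globally subanalytic functions and their logarithms, by [15] or [16, Theorem 1.3]. It is therefore definable in the o-minimal structure $\mathbb R_{\mathrm{an},\exp}$ [17], and the monotonicity theorem applies.

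## IV. Internal relaxation and storage

Symmetric realizations chosen separately at each frequency need not fit together continuously, particularly where the McMillan degree drops. We avoid any choice by using a balancing flow. Such flows appear in realization theory in [18]. The next lemma is an instance of the Kempf–Ness theory [19] and of Neeman's retraction [20], and we include the standard proof.

For a matrix triple $X=(A,B,C)$, let $|X|$ be its Frobenius norm and put
$$
\Theta(X)=AA^*-A^*A+BB^*-C^*C .
$$
For Hermitian $S$, the map $X\mapsto S\cdot X=(SA-AS,\,SB,\,-CS)$ is self-adjoint, and $\langle S\cdot X,X\rangle=\operatorname{tr}S\Theta(X)$.

**Lemma 2.** *There is a continuous map $X\mapsto X_\infty$ on triples of given dimensions that preserves every $CA^kB$ and satisfies $\Theta(X_\infty)=0$.*

*Proof.* The quartic $f=\frac14\operatorname{tr}\Theta^2$ has gradient $\Theta(X)\cdot X$. The flow $dX/d\theta=-\nabla f(X)$ preserves every $CA^kB$ and satisfies $d|X|^2/d\theta=-8f$. Thus it exists for all $\theta\ge0$ and preserves closed balls about the origin. As $f$ is nonincreasing, $f(X(\theta))\le|X(0)|^2/(8\theta)$.

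Since $\langle\nabla f,X\rangle=4f$, all critical points of $f$ are zeros. The Łojasiewicz gradient inequality and compactness give $|\nabla f|\ge cf^\beta$ on each closed ball, with $c>0$ and $0<\beta<1$. Hence
$$
-\frac{d}{d\theta}f^{1-\beta}\ge c(1-\beta)\Big|\frac{dX}{d\theta}\Big|
$$
as long as $f>0$. The length of a trajectory after time $\theta$ therefore tends to zero, uniformly on the ball. The limit $X_\infty$ exists, depends continuously on $X(0)$, and is a zero of $f$. ∎

**Theorem 1.** *An LTSI system is of relaxation type if and only if its impulse response is that of an LTSI system which is internally of relaxation type. The latter can be chosen with continuous symbols and the same $n$.*

*Proof.* Sufficiency is immediate. For necessity, fix $\omega$ and let $(A,B,C)=(A_\omega,B_\omega,C_\omega)_\infty$.

Split $\mathbb C^n$ into the reachable subspace and its orthogonal complement, so that $A_{21}=0$ and $B_2=0$. The trace of the second diagonal block of $\Theta=0$ is $-|A_{12}|^2-|C_2|^2$. Hence $A_{12}=0$, $C_2=0$, and $X_1=(A_{11},B_1,C_1)$ satisfies $\Theta(X_1)=0$. Apply the same argument to $(A_{11}^*,C_1^*,B_1^*)$. Its reachable subspace is $A_{11}$-invariant and contains the range of $B_1$, so it is the whole space. Thus $X_1$ is minimal.

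It follows that $X_1$ is similar to a triple $X_0=(A_0,B_0,B_0^*)$ with $A_0\le0$. After absorbing a unitary factor into $X_0$, the similarity is $e^S$ with $S$ Hermitian. Along the path $dX/d\theta=S\cdot X$ from $X_0$ to $X_1$,
$$
\frac{d}{d\theta}|X|^2=2\operatorname{tr}S\Theta(X),\qquad \frac{d^2}{d\theta^2}|X|^2=4|S\cdot X|^2 .
$$
The first derivative vanishes at both ends, so the path is constant. Therefore $A_{11}\le0$ and $C=B^*$.

Set $\tilde B_\omega=B$ and $\tilde A_\omega=\min\{(A+A^*)/2,\,0\}$, in the sense of functional calculus. This leaves the block $A_{11}$ unchanged, so $g_\omega(t)=\tilde B_\omega^*e^{\tilde A_\omega t}\tilde B_\omega$. Both symbols are continuous by Lemma 2, and $\tilde B_\omega^*\tilde B_\omega=C_\omega B_\omega$ is bounded. Multiplication by $\tilde A$ is self-adjoint and nonpositive on its maximal domain, so it generates a contraction semigroup. ∎

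By [4, Theorem 4], the new realization is impedance passive with storage $\|\tilde z\|^2$. If $\tilde z(0)$ is the state reached from rest with the past input $u(-t)=v(t)$, then
$$
\langle\mathcal H_{T,\Omega}v,v\rangle=\int_{\mathbb R^s}\Big|\int_0^Te^{\tilde A_\omega t}\tilde B_\omega\hat v_\omega(t)\,dt\Big|^2d\omega=\|\tilde z(0)\|^2. \tag{3}
$$
Thus every LTSI relaxation system has a realization in which memory and storage coincide.

## V. The windowed Hankel operator and relaxation

Localization in time is a direct consequence of Widder's theorem.

**Theorem 2.** *Fix $T>0$. An LTSI system is of relaxation type if and only if it has no positive pole and $\mathcal H_{T,\mathbb R^s}\ge0$.*

*Proof.* Necessity follows from Section III-A and (3). Conversely, use inputs $\hat v_\omega(t)=a(t)F(\omega)\eta$ with $F$ continuous and compactly supported. They show that (W) applies to the smooth function
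$$
\varphi(t)=\int\eta^*g_\omega(t)\eta\,|F(\omega)|^2\,d\omega. \tag{4}
$$
Hence $\sum q_k\bar q_l\varphi^{(k+l)}(0)\ge0$. Concentrating $F$ at a point gives (2), and Lemma 1 applies. ∎

An exponentially stable system has no positive pole, and its full Hankel operator is bounded. By density, Theorem 2 therefore contains [4, Theorem 6]. It also covers diffusion.

Localization in space requires more structure.

**Definition 1.** A *flat band* is a real number that is an eigenvalue of $A_\omega$ for all $\omega$ in a nonempty open set. A *dispersion polynomial* is a nonzero $P\in\mathbb C[\lambda,\omega]$ that vanishes whenever $\omega\in\mathbb R^s$ and $\lambda$ is an eigenvalue of $A_\omega$. The system has *bounded level sets* if, for some dispersion polynomial, the set
$$
Z_\lambda=\{\omega\in\mathbb R^s:P(\lambda,\omega)=0\}
$$
is bounded for all but finitely many real $\lambda$.

**Lemma 3.** *Let $A$ be semialgebraic. If $s=1$, or if the spectrum of $A_\omega$ depends only on $|\omega|$, then the system has bounded level sets.*

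*Proof.* The eigenvalues, ordered lexicographically, are semialgebraic functions. Hence some nonzero polynomial vanishes on all of them generically. By continuity of the spectrum it does so everywhere, so a dispersion polynomial exists.

If $s=1$, then $Z_\lambda$ is finite unless $P(\lambda,\cdot)\equiv0$, which happens for only finitely many $\lambda$. In the radial case, let $P_1$ be a dispersion polynomial of $r\mapsto A_{(r,0,\dots,0)}$. Write $P_1(\lambda,r)P_1(\lambda,-r)=P_2(\lambda,r^2)$ and take $P=P_2(\lambda,|\omega|^2)$. ∎

We can now state the main result.

**Theorem 3.** *Suppose that the LTSI system $\Sigma$ has semialgebraic symbols, bounded level sets and no flat band. Fix any $T>0$ and any nonempty open $\Omega\subset\mathbb R^s$. Then $\Sigma$ is of relaxation type if and only if it has no positive pole and $\mathcal H_{T,\Omega}\ge0$.*

Necessity again follows from Section III-A and (3). For sufficiency, we construct a globally positive kernel that agrees with the given one near the origin. Differential equations are local, so the new kernel inherits those of the given one. These equations force its Markov parameters to be generically semialgebraic. The two kernels are then identified by an uncertainty principle, which we prove first.

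### A. An uncertainty principle

Let $\mathcal P_r$ be the space of Fourier transforms of smooth functions compactly supported in $|x|<r$. Put
$$
\mathcal S_r=\operatorname{span}\{|F|^2:F\in\mathcal P_r\}=\operatorname{span}\{F_1\bar F_2:F_1,F_2\in\mathcal P_r\}\subset\mathcal P_{2r}.
$$
Both $\mathcal P_r$ and $\mathcal S_r$ are invariant under translation, differentiation and multiplication by polynomials. For every compact set, some $F\in\mathcal P_r$ has no zero on it, as one sees by transforming an approximate identity.

The following lemma uses the Sturm–Hurwitz principle that a function with a spectral gap must oscillate, see [21].

**Lemma 4.** *Let $\rho>0$ and let $u$ be semialgebraic. If $u\Phi$ is integrable with integral zero for every $\Phi\in\mathcal S_\rho$, then $u=0$ generically.*

*Proof.* We may assume that $u$ is real. It is locally integrable. Fix $\omega_0$ and let $U(r)=\int_{|\omega-\omega_0|<r}u\,d\omega$, a locally absolutely continuous function. By (I), there is a nonzero real polynomial $q$ with $q(r^2)U'(r)\ge0$ almost everywhere.

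Take a nonzero radial $F\in\mathcal P_\rho$. Its profile $F(r)$ is analytic and so has isolated zeros. Testing against $q(|\omega-\omega_0|^2)|F(\omega-\omega_0)|^2$ gives
$$
\int_0^\infty q(r^2)U'(r)|F(r)|^2\,dr=0 .
$$
Hence $U=0$. So $u$ has integral zero over every ball and vanishes almost everywhere. Being analytic on cells, it vanishes generically. ∎

### B. A positive extension

For the rest of this section, assume the hypotheses of Theorem 3 and $\mathcal H_{T,\Omega}\ge0$. After a translation, $\Omega$ contains a ball $|x|<3\rho$.

Let $P$ be as in Definition 1. If $P(\lambda_0,\cdot)\equiv0$ for a real $\lambda_0$, divide $P$ by $\lambda-\lambda_0$. As $\lambda_0$ is not a flat band, the quotient vanishes on the spectrum of $A_\omega$ for a dense set of $\omega$, and hence for all $\omega$. We may thus assume that $P(\lambda,\cdot)\not\equiv0$ for every real $\lambda$. We may also assume that $P$ is square-free.

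The function $\lambda\mapsto\sup\{|\omega|:\omega\in Z_\lambda\}$, set to zero when $Z_\lambda$ is empty, is semialgebraic. It is therefore finite and continuous outside a finite set $E\subset\mathbb R$. Consequently,
$$
K_J=\{(\lambda,\omega)\in J\times\mathbb R^s:P(\lambda,\omega)=0\}\ \text{ is compact for compact } J\subset\mathbb R\setminus E. \tag{5}
$$
Let $d\ge1$ be the degree of $P$ in $\lambda$ and $p_d(\omega)$ its leading coefficient. Fix $\eta\in\mathbb C^m$ and define
$$
\delta(\omega)=p_d(\omega)\prod_{\lambda\in E}P(\lambda,\omega),\qquad h(t,\omega)=|\delta(\omega)|^{2n}\,\eta^*g_\omega(t)\eta .
$$
The polynomial $\delta$ is nonzero. Each time derivative of $g$ and $h$ is polynomially bounded in $\omega$, uniformly for $0\le t\le2T$.

**Lemma 5.** *There is a positive measure $\sigma$ on $\{(\lambda,\omega)\in\mathbb R\times\mathbb R^s:P=0\}$ such that*
$$
\int\partial_t^kh(t,\omega)\Phi(\omega)\,d\omega=\int\lambda^ke^{\lambda t}\Phi(\omega)\,d\sigma \tag{6}
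$$
*for all $\Phi\in\mathcal S_\rho$, $k\ge0$ and $0\le t<2T$, with absolute convergence.*

*Proof.* *Step 1: measures in $\lambda$.* For $F\in\mathcal P_{3\rho}$, the inputs $\hat v_\omega(t)=a(t)F(\omega)\eta$ are supported in $\Omega$, so (W) applies to (4). By linearity, each $\Phi\in\mathcal S_{3\rho}$ determines a unique complex measure $\mu[\Phi]$ with
$$
\int\eta^*g_\omega(t)\eta\,\Phi(\omega)\,d\omega=\int e^{\lambda t}\,d\mu[\Phi],\qquad 0\le t<2T .
$$
It depends linearly on $\Phi$, and $\mu[|F|^2]\ge0$. Since $g_\omega(0)$ is bounded, the Cauchy–Schwarz inequality bounds the total variation:
$$
\|\mu[F_1\bar F_2]\|\le c\,\|F_1\|_{L_2}\|F_2\|_{L_2}. \tag{7}
$$
The matrix $P(A_\omega,\omega)$ is nilpotent, so $P(\partial_t,\omega)^ng=0$. Writing $P^n=\sum_k\lambda^k\pi_k(\omega)$, uniqueness gives
$$
\sum_k\lambda^k\mu[\pi_k\Phi]=0. \tag{8}
$$
In particular, $\mu[P(\lambda_0,\cdot)^n\Phi]$ has no atom at $\lambda_0$. Hence $\mu[|\delta|^{2n}\Phi]$ has no atom in $E$.

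*Step 2: a compact moment problem.* Fix $F\in\mathcal P_\rho$ and an interval $J$ with closure $[a,b]\subset\mathbb R\setminus E$. Define a linear functional on polynomials by
$$
\ell(\lambda^kq(\omega))=\int_J\lambda^k\,d\mu[q|F|^2].
$$
For $p=\sum_k\lambda^kq_k(\omega)$, the matrix measure $(\mu[q_kF\,\overline{q_lF}])_{k,l}$ is nonnegative definite. Thus $\ell(w|p|^2)\ge0$ for every polynomial $w(\lambda)$ that is nonnegative on $J$. By (8), $\ell$ vanishes on all multiples of $P^n$.

By (5), we can apply (S) with $p_1=(\lambda-a)(b-\lambda)$ and $p_2=-|P|^{2n}$. This represents $\ell$ by a positive measure $\nu_F$ on $K_{[a,b]}$. Choose $R$ such that $|\omega|\le R$ on that set.

*Step 3: removing the dependence on $F$.* For $|x|<2\rho$, the function $e^{-j\langle\omega,x\rangle}F$ lies in $\mathcal P_{3\rho}$. By (7),
$$
\psi(x)=\int_J\lambda^k\,d\mu[e^{-j\langle\omega,x\rangle}F\,\bar F]
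$$
is smooth on this ball, and it can be differentiated inside the brackets. By the Cauchy–Schwarz inequality, for every multi-index $\alpha$,
$$
|\partial^\alpha\psi(x)|^2\le\ell(\omega^{2\alpha})\,\ell(\lambda^{2k})\le R^{2|\alpha|}\,\ell(1)\,\ell(\lambda^{2k}).
$$
So $\psi$ equals its Taylor series at the origin, whose sum is $\int\lambda^ke^{-j\langle\omega,x\rangle}d\nu_F$. Integrating against a test function in $x$, which (7) permits, yields
$$
\int_J\lambda^k\,d\mu[\Psi|F|^2]=\int\lambda^k\Psi(\omega)\,d\nu_F,\qquad\Psi\in\mathcal P_{2\rho}.
$$
Take $\Psi=q|F_0|^2$, with $F_0\in\mathcal P_\rho$ and $q$ a polynomial. The left side is symmetric in $F$ and $F_0$. Compactly supported measures are determined by their moments, so
$$
|F_0|^2\nu_F=|F|^2\nu_{F_0}.
$$
Choose $F_0$ without zeros in $|\omega|\le R$ and put $\sigma_J=|F_0|^{-2}\nu_{F_0}$. Then $\nu_F=|F|^2\sigma_J$ for every $F\in\mathcal P_\rho$. Comparing moments, the $\lambda$-marginal of $|F|^2\sigma_J$ is the restriction of $\mu[|F|^2]$ to $J$.

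Finally, partition $\mathbb R\setminus E$ into countably many such intervals and let $\sigma=|\delta|^{2n}\sum_J\sigma_J$. By Step 1 no mass is lost in $E$, so the $\lambda$-marginal of $|F|^2\sigma$ is $\mu[|\delta^nF|^2]$. This gives (6). ∎

Define a measure $\tilde h(t)$ on $\mathbb R^s$ by
$$
\langle\tilde h(t),\Phi\rangle=\int e^{\lambda t}\Phi(\omega)\,d\sigma .
$$
By the absolute convergence in (6), $\tilde h$ is a smooth function of $t\in[0,2T)$ with values in distributions, and its time derivatives are locally finite measures. Put
$$
M_k=\partial_t^kh|_{t=0},\qquad\tilde M_k=\partial_t^k\tilde h|_{t=0}.
$$
The functions $M_k$ are continuous and semialgebraic, and so are the functions $\partial_t^kP(\partial_t,\omega)h|_{t=0}$. By (6), the latter annihilate $\mathcal S_\rho$, so they vanish by Lemma 4. As $h$ is entire in $t$,
$$
P(\partial_t,\omega)h=0. \tag{9}
$$

### C. Identifying the extension

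**Lemma 6.** *Let $L=\sum_{a,b}t^a\partial_t^bL_{ab}$ be a finite sum, where the $L_{ab}$ are differential operators in $\omega$ with rational coefficients. If $Lh=0$ generically, then $L\tilde h=0$ generically. Here the exceptional sets do not depend on $t\in[0,2T)$.*

*Proof.* We are free to multiply $L$ on the left by nonzero polynomials in $\omega$. First make its coefficients polynomial. Then $Lh(t)$ is a distribution of some fixed order $N$, supported in the zero set of a nonzero polynomial $\Delta$. It is therefore annihilated by $\Delta^{N+1}$ [22, Theorem 2.3.3]. So we may assume that $Lh(t)=0$ on all of $\mathbb R^s$.

With $L_{ab}^\top$ the formal transpose, set
$$
I(\chi,\Phi)=\sum_{a,b}\int\chi^{(a)}(\lambda)\,\lambda^b\,(L_{ab}^\top\Phi)(\omega)\,d\sigma .
$$
Let $\Phi\in\mathcal S_\rho$. Then $L_{ab}^\top\Phi\in\mathcal S_\rho$, and (6) gives
$$
I(e^{\lambda t},\Phi)=\langle Lh(t),\Phi\rangle=0,\qquad 0\le t<2T.
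$$
The left side is holomorphic for $0<\operatorname{Re}t<2T$ and continuous up to the imaginary axis, so it vanishes on that axis. Fourier inversion gives $I(\chi,\Phi)=0$ for all $\chi\in C_c^\infty(\mathbb R)$.

If $\chi\in C_c^\infty(\mathbb R\setminus E)$, then $I(\chi,\cdot)$ is a compactly supported distribution, by (5). It annihilates $q|F_0|^2$ for all polynomials $q$, where $F_0\in\mathcal P_\rho$ can be chosen without zeros near its support. Polynomials are dense in $C^\infty(\mathbb R^s)$, so $I(\chi,\cdot)=0$.

Now let $\Phi\in C_c^\infty(\{\delta\ne0\})$. For $\omega\in\operatorname{supp}\Phi$, the real roots of $P(\cdot,\omega)$ stay in a compact subset of $\mathbb R\setminus E$. Choose $\chi\in C_c^\infty(\mathbb R\setminus E)$ equal to $e^{\lambda t}$ near that subset. Then $\langle L\tilde h(t),\Phi\rangle=I(\chi,\Phi)=0$. ∎

**Lemma 7.** *Each measure $\tilde M_k$ is generically given by a semialgebraic density.*

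*Proof.* If $h=0$, apply Lemma 6 with $L=1$. Assume $h\ne0$.

*Step 1: a first-order system.* Since $P$ is square-free, there are $\Lambda_i\in\mathbb F[\lambda]$ with $\Lambda_i\,\partial_\lambda P\equiv-\partial_iP$ modulo $P$. Cover $\mathbb R^s$ generically by finitely many disjoint cells on which $M_0,\dots,M_{d-1}$ are analytic and $P$ has distinct analytic roots $\lambda_1,\dots,\lambda_d$. By (9), on each cell
$$
h=\sum_{l=1}^dR_l(\omega)e^{\lambda_l(\omega)t}.
$$
The $R_l$ solve a Vandermonde system with right sides $M_0,\dots,M_{d-1}$, so they are analytic and algebraic over $\mathbb F$. On each cell, the $\lambda_l$ and $R_l$ therefore generate a finite field extension of $\mathbb F$. This field is closed under every $\partial_i$.

Implicit differentiation gives $\partial_i\lambda_l=\Lambda_i(\lambda_l,\omega)$. Hence the operators $\nabla_i=\partial_i-t\Lambda_i(\partial_t,\omega)$ satisfy
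$$
\nabla_i\big(R(\omega)e^{\lambda_lt}\big)=(\partial_iR)\,e^{\lambda_lt}.
$$
Let $\mathcal R$ be the ring of operators generated by $\mathbb F$, $\partial_t$ and the $\nabla_i$. Its elements have the form required in Lemma 6. Applied to $h$, they keep the coefficient of each $e^{\lambda_lt}$ in the field of its cell. Thus $\mathcal Rh$, modulo generic equality, is finite-dimensional over $\mathbb F$.

Let the entries of the column $U=(L_1h,\dots,L_rh)^\top$ be a basis. There are matrices $\Gamma_i$ and rows $c_k$ over $\mathbb F$ such that, generically,
$$
\nabla_iU=\Gamma_iU,\qquad\partial_t^kh=c_kU .
$$
By Lemma 6, these identities remain true with $\tilde h$ in place of $h$. Set $t=0$. The vector of distributions $V=(L_1\tilde h,\dots,L_r\tilde h)^\top|_{t=0}$ then satisfies, generically,
$$
\partial_iV=\Gamma_iV,\qquad\tilde M_k=c_kV. \tag{10}
$$

*Step 2: an algebraic fundamental matrix.* On each cell write $U=\sum_lU_le^{\lambda_lt}$. Comparing exponentials gives $\partial_iU_l=\Gamma_iU_l$.

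Embed the fields of all the cells in one finite Galois extension $\mathbb K$ of $\mathbb F$. The derivations $\partial_i$ extend uniquely to algebraic extensions, so they commute with these embeddings and with the Galois group. All conjugates of all the vectors $U_l$ therefore solve the same system in $\mathbb K^r$.

Their $\mathbb K$-span is Galois-invariant, so by Galois descent it is cut out by linear equations over $\mathbb F$. If a row $c$ over $\mathbb F$ vanishes on this span, then $cU=0$ generically, and so $c=0$. Hence the span is $\mathbb K^r$. Selecting $r$ independent conjugates gives an invertible $Y\in\mathbb K^{r\times r}$ with $\partial_iY=\Gamma_iY$.

Write $\mathbb K=\mathbb F(\zeta)$. Choose finitely many new cells on which (10) holds. Choose them to avoid the zeros of the discriminant of the minimal polynomial of $\zeta$, and of all denominators in that polynomial, in $Y$ and in $Y^{-1}$. On each cell, a branch of $\zeta$ turns $Y$ and $Y^{-1}$ into analytic semialgebraic matrix functions.

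By (10), the distribution $Y^{-1}V$ has zero gradient, so it is constant on each cell. Thus $V$ and $\tilde M_k$ are generically semialgebraic. ∎

*Proof of Theorem 3.* It remains to prove sufficiency. By Lemma 7, there is a nonzero polynomial $\Delta$ such that the measure $\Delta\cdot(\tilde M_k-M_k\,d\omega)$ has a semialgebraic density on all of $\mathbb R^s$. This density is integrable against $\mathcal S_\rho$ and annihilates it, by (6) and $\Delta\mathcal S_\rho\subset\mathcal S_\rho$. Lemma 4 gives $\tilde M_k=M_k\,d\omega$ generically.

For a polynomial $q(\lambda)=\sum_kq_k\lambda^k$, the measure $\sum q_k\bar q_l\tilde M_{k+l}$ is the $\omega$-marginal of $|q|^2\sigma$, so it is positive. Hence $\sum q_k\bar q_lM_{k+l}\ge0$ generically. Dividing by $|\delta|^{2n}$ gives (2) on a dense set of $\omega$, and by continuity everywhere. Since $\eta$ was arbitrary, Lemma 1 completes the proof. ∎

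**Example 1.** For $0<\gamma<2$, system (1) has polynomial symbols, no flat band and no positive pole. It has bounded level sets by Lemma 3. Since it is not of relaxation type, none of its operators $\mathcal H_{T,\Omega}$ is cyclically monotone.

## VI. Flat bands and relaxation

The assumption on level sets can be removed if the window is small in just one direction. A *slab* with unit normal $\xi$ and width $\varepsilon>0$ is a translate of $\{x:0<\langle x,\xi\rangle<\varepsilon\}$.

**Theorem 4.** *Suppose that the LTSI system $\Sigma$ has semialgebraic symbols and no flat band. There is a finite union $\mathcal N$ of proper subspaces of $\mathbb R^s$, depending only on $A$, with the following property. For any $T>0$ and any slab $\Omega$ with normal outside $\mathcal N$, the system is of relaxation type if and only if it has no positive pole and $\mathcal H_{T,\Omega}\ge0$.*

*Proof.* Only sufficiency needs proof. Cover $\mathbb R^s$ generically by finitely many cells on which the eigenvalues of $A_\omega$ are analytic. No branch is a real constant. For each nonconstant branch $\lambda_l$, the vectors $\xi$ with $\partial_\xi\lambda_l\equiv0$ form a proper subspace. Let $\mathcal N$ be the union of these subspaces.

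Take $\xi\notin\mathcal N$, and choose coordinates with $\Omega=(0,\varepsilon)\times\mathbb R^{s-1}$ and $\omega=(\omega_1,\omega')$. Freezing $\omega'$ gives a one-dimensional LTSI system $\Sigma_{\omega'}$ with semialgebraic symbols and no positive pole. Denote its windowed Hankel operator by $\mathcal H^{\omega'}_{T,(0,\varepsilon)}$. For $v=v_1(t,x_1)f(x')$,
$$
\langle\mathcal H_{T,\Omega}v,v\rangle=\int\langle\mathcal H^{\omega'}_{T,(0,\varepsilon)}v_1,v_1\rangle\,|\hat f(\omega')|^2\,d\omega' .
$$
The inner product under the integral is continuous in $\omega'$, by dominated convergence. Hence $\mathcal H^{\omega'}_{T,(0,\varepsilon)}\ge0$ for every $\omega'$.

The complement of the cells is a null set. So is the zero set of $\partial_1\lambda_l$, for each nonconstant branch. By Fubini's theorem, almost every line $\omega'=\text{const}$ meets all these sets in a null set. A flat band of $\Sigma_{\omega'}$ would make one nonconstant branch take a single value on a subset of the line of positive measure. Its derivative $\partial_1\lambda_l$ would vanish almost everywhere on that subset.

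So almost every $\Sigma_{\omega'}$ has no flat band, and is of relaxation type by Lemma 3 and Theorem 3. Continuity in $\omega$ finishes the proof. ∎

The failure observed in Section II for $\gamma=0$ is a general phenomenon.

**Theorem 5.** *Let $A$ be a continuous rational symbol that generates a $C_0$-semigroup and has a flat band $\lambda_0\le0$. Let $\Omega$ be contained in a slab. Then there are bounded continuous rational symbols $B,C$, with $m=1$, such that the system has no positive pole and $\mathcal H_{T,\Omega}\ge0$ for all $T$, but it is not of relaxation type.*

*Proof.* We may take $\Omega=(0,\varepsilon)\times\mathbb R^{s-1}$. Let $w(\omega_1)=(1+\omega_1^2)^{-k}$ with $k\ge1$. We first show that there is $\kappa>0$ with
$$
\int(\omega_1^2-\kappa)\,w\,|F|^2\,d\omega_1\ge0 \tag{11}
$$
whenever $F$ is the Fourier transform of a function in $C_c^\infty(0,\varepsilon)$.

A smooth cutoff equal to one on $(0,\varepsilon)$ gives a fixed Schwartz function $\Psi$ with $F=F*\Psi$. By the Cauchy–Schwarz inequality, $|F(\omega_1)|^2\le c\int w|F|^2$ for $|\omega_1|\le1$, with $c$ independent of $F$. For $r=\min\{1,1/(4c)\}$, the interval $|\omega_1|\le r$ thus carries at most half of $\int w|F|^2$. This proves (11) with $\kappa=r^2/2$.

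The rational function $\det(\lambda_0-A_\omega)$ vanishes identically. So there is a nonzero polynomial vector $b$ with $A_\omega b(\omega)=\lambda_0b(\omega)$. For large $N$, take $\kappa$ from (11) with $k=2N+1$ and set
$$
B_\omega=b(\omega)\prod_{i=1}^s(1+\omega_i^2)^{-N},\qquad C_\omega=\frac{\omega_1^2-\kappa}{1+\omega_1^2}\,B_\omega^* .
$$
Then $g_\omega(t)=e^{\lambda_0t}C_\omega B_\omega$. The only pole is $\lambda_0$, and $g_\omega$ is negative where $\omega_1^2<\kappa$ and $b(\omega)\ne0$.

For smooth $v$ compactly supported in the window, the Hankel form equals $\int C_\omega B_\omega|F|^2d\omega$, where $F(\omega)=\int_0^Te^{\lambda_0t}\hat v_\omega(t)\,dt$. For each $\omega'$, inequality (11) applies to the components of $bF$. The form is therefore nonnegative, and density gives $\mathcal H_{T,\Omega}\ge0$. ∎

For rational $A$ without positive eigenvalues, Theorems 4 and 5 give an exact dichotomy: some slab decides relaxation for all semialgebraic $B,C$ if and only if there is no flat band. In one dimension, and for radial spectra, the same holds with an arbitrary ball in place of the slab.

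**Remark 1.** Bounded level sets cannot be omitted from Theorem 3, and exceptional normals do occur in Theorem 4. For $s\ge2$ take
$$
A_\omega=-1-\omega_s^2,\qquad B_\omega=1,\qquad C_\omega=\frac{\omega_1^2-\kappa}{1+\omega_1^2},
$$
with $\kappa$ from (11) for $k=1$. This system is exponentially stable, has no flat band, and is not of relaxation type. Since $A$ does not depend on $\omega_1$, inequality (11) shows that $\mathcal H_{T,\Omega}\ge0$ on the slab $0<x_1<\varepsilon$, and hence on every ball inside it.

**Remark 2.** Semialgebraicity cannot be replaced by analyticity. For $s=1$, take $A_\omega=-1-j\omega$, $B_\omega=1$ and $C_\omega=e^{-j\varepsilon\omega}$. This system has bounded level sets, no flat band and no positive pole, and it is not of relaxation type. Yet $\mathcal G(t)$ is a damped shift by $t+\varepsilon$, so $\mathcal H_{T,(0,\varepsilon)}=0$. With $C_\omega=1$ instead, the Hankel form vanishes on $(\varepsilon,T)\times(0,\varepsilon)$. So the interval $(0,T)$ in Theorem 3 cannot be replaced by an arbitrary time interval.

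## VII. Conclusion

For LTSI systems with semialgebraic symbols, no positive pole and no flat band, relaxation is decided by the Hankel operator on a short initial time interval and a thin generic slab. A small ball is enough when the level sets are bounded. For every LTSI relaxation system, the Hankel form is the storage of a symmetric realization with continuous symbols and the same number of states.

Two questions remain. We have not determined which dispersion relations with unbounded level sets still admit a test on a ball. The results are also qualitative: they give no lower bound on the size of the violation seen in a given window, which would be needed to apply the test to noisy data.
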